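# Common-factor wavelets without perfect reconstruction: Riesz bounds and local Whittle estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate the phases of a multivariate long-memory series, Achard and Gannaz use the quasi-analytic wavelets CFW-C(M,L). These are obtained by deleting from Selesnick's filters the factor that ensures perfect reconstruction. We ask what the deletion costs. We first show that the real and imaginary parts still generate Riesz bases, for all $M$ and $L$. This follows from a theorem on a general class of log-concave filters: up to absolute constants, the Riesz bounds are the minimum and the maximum of $|\hat\psi|^2$ over one octave. The class contains the B-spline and pseudo-spline filters, previously treated family by family. The cost appears when $L$ grows. The condition number has exact order $\varrho^L$, with $\varrho\approx1.114$, and the spectrum contracts to a single frequency. For Gaussian series, the local Whittle estimators based on $n$ coefficients are then asymptotically normal at rate $n^{1/2}L^{-1/4}$. In particular, the tuning proposed for this procedure does not attain the minimax rate.

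## 1 Introduction

The coupling between two long-memory series has a magnitude and a phase. Complex wavelets give access to both, without requiring stationarity.

Let $\mathbf X=\{\mathbf X(t),\,t\in\mathbb Z\}$ be a $p$-variate Gaussian process with memory parameters $\mathbf d\in(-1/2,\infty)^p$. We suppose that it becomes stationary when each component $X_a$ is differenced $D_a=\lfloor d_a+1/2\rfloor$ times. Its generalized spectral density $\mathbf f$ is normalized so that
$$\mathrm{Cov}\Big(\sum_s u(s)\mathbf X(s),\sum_s v(s)\mathbf X(s)\Big)=\int_{-\pi}^{\pi}\mathbf f\,\hat u\,\overline{\hat v},\qquad \hat u(\lambda)=\sum_s u(s)e^{-is\lambda},$$
for finite filters with more than $\max_a D_a$ vanishing moments. We make two assumptions.

**(M-1)** For $0<\lambda\le\pi$, $f_{a,b}(\lambda)=\Theta_{a,b}\lambda^{-d_a-d_b}f^S_{a,b}(\lambda)$, with $\boldsymbol\Theta$ Hermitian and positive definite.

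**(M-2)** $|f^S_{a,b}(\lambda)-1|\le C_f\lambda^\beta$ for some $0<\beta\le1$.

A process satisfying (M-2) with a larger exponent also satisfies it with $\beta=1$. The phases are $\phi_{a,b}=\arg\Theta_{a,b}$.

Robinson (2008) studied Fourier local Whittle estimation with an unknown phase. With real wavelets, the method was developed by Moulines et al. (2008), Achard and Gannaz (2016) and Gannaz (2023). Achard and Gannaz (2023) recover the phases with the common-factor wavelets of Selesnick (2002), whose analyticity improves with a degree $L$. These filters contain a factor $\hat q_{L,M}$ which makes the wavelets orthonormal but is difficult to handle. Achard and Gannaz replace it by 1 and let $L$ tend to infinity.

After this replacement it is unclear whether the wavelets form a basis. The high-pass filter is still the alternating flip of the low-pass filter, a rule designed for orthonormal wavelets. The rule is known to give Riesz bases for B-splines (Han and Shen, 2006), pseudo-splines (Dong and Shen, 2007) and dual pseudo-splines (Shen and Li, 2011). Han (2006) showed that it can fail for scaling functions with stable shifts. Bownik et al. (2022) give sufficient conditions for stability of the related iterated filter banks. To our knowledge, neither the common-factor case nor the order of the Riesz bounds in the spline families has been determined.

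This paper determines the effect of removing $\hat q_{L,M}$ on the representation and on the estimators. Section 2 introduces a class of log-concave filters. Section 3 gives their Riesz bounds and describes the common-factor wavelets of large degree. Section 4 derives the limit law of the estimators. All proofs are in the Appendix.

## 2 Wavelet filters

A low-pass filter is a trigonometric polynomial $m$ with real coefficients and $m(0)=1$. Its father and mother wavelets are given by
$$\hat\varphi(\lambda)=\prod_{j\ge1}m(2^{-j}\lambda),\qquad \hat\psi(2\omega)=e^{-i\omega}\,\overline{m(\omega+\pi)}\,\hat\varphi(\omega).\tag{1}$$
We write $\psi_{j,k}=2^{-j/2}\psi(2^{-j}\cdot-k)$.

### 2.1 Common-factor filters

The Thiran factor of degree $L$ is
$$\hat d_L(\omega)=4^{-L}\sum_{k=0}^L\binom{2L+1}{2k+1}e^{-ik\omega}
=e^{i\omega(1/4-L/2)}\Big[\cos^{2L+1}\frac\omega4+i(-1)^{L+1}\sin^{2L+1}\frac\omega4\Big].$$

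**Definition 1** (Achard and Gannaz, 2023). For integers $M,L\ge1$, let $(\varphi_h,\psi_h)$ and $(\varphi_g,\psi_g)$ be associated by (1) with
$$m_h(\omega)=\Big(\frac{1+e^{-i\omega}}2\Big)^M\hat d_L(\omega),\qquad m_g(\omega)=\Big(\frac{1+e^{-i\omega}}2\Big)^Me^{-iL\omega}\,\overline{\hat d_L(\omega)}.$$
The CFW-C(M,L) pair is $\varphi_c=2^{-1/2}(\varphi_h+i\varphi_g)$, $\psi_c=\psi_h+i\psi_g$.

Our normalizing constants differ from theirs, which affects neither condition numbers nor the estimators of $\mathbf d$ and of the phases.

We use two facts from Achard et al. (2020, Theorems 2 and 3). With $a_L(\omega)=2(-1)^L\arctan(\tan^{2L+1}(\omega/4))$,
$$\hat\varphi_g(\lambda)=\hat\varphi_h(\lambda)\exp\Big(-i\lambda/2+i\sum_{j\ge1}a_L(2^{-j}\lambda)\Big).\tag{2}$$
For $\pi\le|\lambda|\le2\pi$,
$$\big|\hat\psi_c(\lambda)-2\,\mathbf 1_{\lambda>0}\,\hat\psi_h(\lambda)\big|\le6\sqrt2\,(3/4)^{2L+1}|\hat\psi_h(\lambda)|.\tag{3}$$

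### 2.2 Log-concave filters

Every low-pass filter satisfies $|m(\omega)|^2=A(\sin^2(\omega/2))$ for a polynomial $A$ with $A(0)=1$.

**Definition 2.** The filter $m$ is *log-concave* if the following hold.

**(F-1)** $A$ is positive, nonincreasing and log-concave on $[0,1)$.

**(F-2)** $A(x)/(1-x)$ is nonincreasing on $[1/2,1)$, and $A(1/2)\le1/2$.

**Lemma 3.** *Products of log-concave filters are log-concave. So are the following filters:*

1. *polynomials in $e^{-i\omega}$ that vanish at $\omega=\pi$ and have only negative real roots, among them $m_h$ and $m_g$;*
2. *filters with $A=I$ or $A=I^2$, where $I(x)$ is proportional to $\int_x^1t^a(1-t)^b\,dt$ and $0\le a\le b$.*

The second case covers Daubechies filters, B-splines, pseudo-splines of both types and dual pseudo-splines.

## 3 Stability of the wavelet coefficients

### 3.1 Riesz bounds

The Riesz bounds of $\psi$ are the best constants $C_-$ and $C_+$ in
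$$C_-\sum_{j,k}|c_{j,k}|^2\le\Big\|\sum_{j,k\in\mathbb Z}c_{j,k}\psi_{j,k}\Big\|^2_{L^2}\le C_+\sum_{j,k}|c_{j,k}|^2.$$
Let $\mu_-$ and $\mu_+$ be the minimum and the maximum of $|\hat\psi|^2$ on $[\pi,2\pi]$.

**Theorem 4.** *For every log-concave filter, $\{\psi_{j,k}\}$ is a Riesz basis of $L^2(\mathbb R)$. Moreover $\mu_-=|\hat\varphi(\pi)|^2>0$, and*
$$\frac{\mu_-}{256}\le C_-\le5\mu_-,\qquad \mu_+\le C_+\le144\,\mu_+.$$

The proof is in Appendix B. No constant depends on the length of the filter. For example, the Han–Shen wavelet built on the B-spline of order $M$ has $C_-$ within an absolute factor of $(2/\pi)^{2M}$.

### 3.2 Application to common-factor wavelets

Let
$$F(t)=\sin\Big(t+\frac\pi4\Big)\frac{\sin t}t,\qquad 0\le t\le\frac\pi2.$$
We have $(\log F)''\le-1$ and $F(\pi/8)=F(\pi/4)=2\sqrt2/\pi$. Hence $F$ has a unique maximizer $t_*$, which lies in $(\pi/8,\pi/4)$. Set
$$\lambda_*=8t_*\approx4.700,\qquad \kappa=-(\log F)''(t_*)\approx1.398,\qquad \varrho=\Big(\frac{\pi F(t_*)}{2\sqrt2}\Big)^4\approx1.114.$$

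For long memory, the relevant space is the homogeneous Sobolev space $\mathcal H_d$ with norm $\|u\|_d^2=\frac1{2\pi}\int|\lambda|^{-2d}|\hat u|^2$. We identify it with a weighted $L^2$ space of Fourier transforms.

**Theorem 5.** *Let $M,L\ge1$, and let $\psi$ be $\psi_h$ or $\psi_g$.*

1. *The family $\{\psi_{j,k}\}$ is a Riesz basis of $L^2(\mathbb R)$, and $C_+/C_-\asymp\varrho^L$ with constants depending only on $M$.*
2. *The family $\{2^{-jd}\psi_{j,k}\}$ is a Riesz basis of $\mathcal H_d$ for $-M+4^{-L}\le d<1/2$.*
3. *If $L\ge45(2M+1)$, the same holds for $|d|\le M-e^{-L/32}$.*

Consider a continuous-time Gaussian process with generalized spectral density $|\lambda|^{-2d}$, with $d$ in one of these ranges. Its standardized coefficients on $\psi_h$ span its whole Gaussian space, and their covariance matrix is bounded with bounded inverse. In this sense, removing $\hat q_{L,M}$ loses no information.

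### 3.3 Behavior for a large degree

Put $K_L=\int|\hat\psi_c|^2$, $p_L=|\hat\psi_c|^2/K_L$ and $\sigma_L=4/\sqrt{\kappa L}$. From here on, $C$ and $c$ are positive constants independent of $L$, of the scale and of the sample size.

**Proposition 6.** *Fix $M$ and let $L\to\infty$. Then $K_L\asymp L^{-1/2}F(t_*)^{4L}$ and, for every $z$,*
$$\sigma_L\,p_L(\lambda_*+\sigma_Lz)\to(2\pi)^{-1/2}e^{-z^2/2}.$$
*The left-hand side is at most $Ce^{-cz^2}$ when $\lambda_*+\sigma_Lz\in[\pi,2\pi]$. For $\lambda\notin[\pi,2\pi]$,*
$$p_L(\lambda)\le Ce^{-cL}\min(|\lambda|,|\lambda|^{-1})^{2M}.\tag{4}$$

Theorem 5 and Proposition 6 are proved in Appendix C. Similar Gabor limits are known for spline wavelets of increasing order (Unser et al., 1992; Chaudhury and Unser, 2009). Here the number of vanishing moments is fixed, and the contraction is caused by the parameter that improves analyticity.

## 4 Estimation

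### 4.1 Estimation procedure

The wavelet coefficients are
$$\mathbf W_{j,k}=\int\sum_s\mathbf X(s)\varphi_c(t-s)\,(\psi_c)_{j,k}(t)\,dt.$$
At scale $j$ we keep the $n_j$ consecutive coefficients computed from $\mathbf X(1),\dots,\mathbf X(N)$ without boundary effects. The supports have length $O(L)$, so $n_j\sim2^{-j}N$ when $2^jL/N\to0$.

Fix an integer $\Delta\ge1$, use the scales $j_0\le j\le j_0+\Delta$, and put $n=\sum_jn_j$. For a vector $\mathbf h$, write $x^{\mathbf h}=\mathrm{Diag}(x^{h_1},\dots,x^{h_p})$. The local Whittle estimator $\hat{\mathbf d}$ minimizes over $\mathbb R^p$
$$R(\boldsymbol\delta)=\log\det\hat{\mathbf G}(\boldsymbol\delta)+\frac{2\log2}n\sum_jjn_j\sum_a\delta_a,\qquad
\hat{\mathbf G}(\boldsymbol\delta)=\frac1n\sum_{j,k}2^{-j\boldsymbol\delta}\mathbf W_{j,k}\mathbf W_{j,k}^*2^{-j\boldsymbol\delta}.$$
The phases are estimated by $\hat\phi_{a,b}=\arg\hat G_{a,b}(\hat{\mathbf d})$.

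### 4.2 Asymptotic normality

Let $v_\Delta$ be the variance of the distribution on $\{0,\dots,\Delta\}$ with weights proportional to $2^{-u}$. Define
$$J_{a,b}=\mathbf 1_{a=b}+\mathrm{Re}\big(\Theta_{a,b}(\boldsymbol\Theta^{-1})_{b,a}\big),\qquad \rho_{a,b}^2=\frac{|\Theta_{a,b}|^2}{\Theta_{a,a}\Theta_{b,b}},\qquad \nu_L=\frac{\sqrt{\pi\kappa L}}4\approx0.524\sqrt L.$$
The matrix $\mathbf J$ is positive definite by Schur's product theorem.

**Theorem 7.** *Let $\mathbf X$ be Gaussian and satisfy (M-1) and (M-2). Fix $M\ge2$ with $\max_ad_a<M-1/2$. Suppose that, as $N\to\infty$,*
$$L\to\infty,\qquad\frac{2^{j_0}L}N\to0,\qquad\frac{\log n}L\to0,\qquad\frac{\sqrt n}{L^{1/4}}\big(2^{-j_0\beta}+L4^{-j_0}\big)\to0.\tag{5}$$
*Then*
$$\sqrt{n/\nu_L}\,(\hat{\mathbf d}-\mathbf d)\Rightarrow\mathcal N\Big(0,\frac{\mathbf J^{-1}}{2v_\Delta\log^22}\Big).$$
*If $a\ne b$ and $\Theta_{a,b}\ne0$, then, with the difference taken in $(-\pi,\pi]$,*
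$$\sqrt{n/\nu_L}\,(\hat\phi_{a,b}-\phi_{a,b})\Rightarrow\mathcal N\Big(0,\frac{1-\rho_{a,b}^2}{2\rho_{a,b}^2}\Big).$$

The proof is in Appendix D. The factor $\nu_L$ arises because the coefficients at a given scale stay correlated over a number of lags of order $\sqrt L$.

*Remark.* Theorem 7 corrects the rates in Sections 4.2 and 4.3 of Achard and Gannaz (2023). Under (5), $\sqrt n(\hat{\mathbf d}-\mathbf d)$ is not tight. Their choice $2^{j_0}\asymp N^{1/(1+2\beta)}$, $L\asymp N^{\beta/(M(1+2\beta))}$ satisfies (5), and the error then has exact order
$$N^{-\frac\beta{1+2\beta}\left(1-\frac1{4M}\right)}$$
instead of $N^{-\beta/(1+2\beta)}$.

Gaussian white noise, with $M=4$ and $\beta=1$, is a counterexample to the stated rate: the error has order $N^{-5/16}$ and not $N^{-1/3}$. Their Condition (C), which here reads $\mathrm{Var}\sum_k|W_{j,k}|^2=O(n_j)$, holds because $X\mapsto(W_{j,k})_k$ is bounded on $\ell^2$ uniformly in $j$ and $L$. That condition does not control relative fluctuations, since $K_L$ tends to zero exponentially.

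## 5 Conclusion

Common-factor wavelets remain stable bases without the perfect reconstruction factor, because their filters are log-concave. As the degree grows, their conditioning deteriorates like $\varrho^L$ and the local Whittle variance grows like $\sqrt L$. Both growths are slow, which is consistent with the good simulation results reported by Achard and Gannaz for $L=4$.

We have not treated non-Gaussian processes, an unbounded number of scales, or stability in $\mathcal H_d$ for $d\ge1/2$ and small $L$.

## Appendix A. Properties of log-concave filters

### A.1 Proof of Lemma 3

Stability under products is immediate.

A factor $(1+\alpha e^{-i\omega})/(1+\alpha)$ with $\alpha>0$ contributes $1-bx$ to $A$, where $b=4\alpha/(1+\alpha)^2\in(0,1]$. A product of such factors, one of which is $1-x$, satisfies (F-1) and (F-2).

The polynomial
$$\sum_k\binom{2L+1}{2k}z^k=\tfrac12\big[(1+\sqrt z)^{2L+1}+(1-\sqrt z)^{2L+1}\big]$$
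has the $L$ roots $-\tan^2\frac{(2k-1)\pi}{4L+2}$, $1\le k\le L$. Thus $m_h$ and $m_g$ have only negative roots, and both give
$$A(x)=(1-x)^MB(x),\qquad B(x)=\prod_{k=1}^L(1-b_kx),\qquad b_k=\sin^2\frac{(2k-1)\pi}{2L+1}.\tag{6}$$
For later use, $B(1)=|\hat d_L(\pi)|^2=4^{-L}$ and $\sum_kb_k=(2L+1)/4$.

In the second case, $I$ is the tail of a log-concave density, hence is log-concave. The density is nonincreasing on $[1/2,1]$, so its mean $I(x)/(1-x)$ over $[x,1]$ is nonincreasing there. For $t\le1/2$, its value at $1-t$ is at most its value at $t$, so $I(1/2)\le1/2$. ∎

### A.2 Basic inequalities

Write $x(\omega)=\sin^2(\omega/2)$ and $Tx=4x(1-x)$, so that $x(2\omega)=Tx(\omega)$ and $x(\omega+\pi)=1-x(\omega)$. Put $S(x)=A(x)+A(1-x)>0$.

Following Han and Shen (2006), we take $\tilde m(\omega)=m(\omega)/S(x(\omega))$ as dual filter. It is smooth, $\tilde m(0)=1$, and its squared modulus corresponds to $\tilde A=A/S^2$. Define $\tilde\varphi$ and $\tilde\psi$ from $\tilde m$ by (1). Let $\Phi,\Psi,\tilde\Phi,\tilde\Psi$ be the squared moduli of the Fourier transforms of $\varphi,\psi,\tilde\varphi,\tilde\psi$.

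These four functions are even, and $\Phi$ is positive and nonincreasing on $[0,\pi]$. Since $A\tilde A\le1$, we have $\Phi\tilde\Phi\le1$. By (F-2),
$$A(1-x)\le2xA(1/2)\le x,\qquad0\le x\le1/2.\tag{7}$$
We also use that a convex function $\ell$ with $\ell(0)=0$ satisfies
$$\ell(y+z)\ge\ell(y)+\ell(z),\qquad\ell(ty)\le t\,\ell(y),\qquad y,z\ge0,\ 0\le t\le1.\tag{8}$$

Call a bounded function $f\ge0$ a *$\theta$-test function* for $A$ if
$$A(x)f(x)+A(1-x)f(1-x)\le\theta f(Tx),\qquad0\le x\le1,$$
and likewise for $\tilde A$. By symmetry it suffices to check $x\le1/2$.

**Lemma 8.** *For a log-concave filter:*

1. *$f(x)=x$ is a $\frac34$-test function for $A$.*
2. *$f(x)=A(1-x)$ is a $\frac67$-test function for $\tilde A$.*
3. *$\mu_-=\Psi(\pi)=\Psi(2\pi)=\Phi(\pi)$.*
4. *For $|\lambda|\le\pi$, $\Psi(\lambda)\le\Psi(2\lambda)$ and $\tilde\Psi(\lambda)\le\lambda^2/(8\mu_-)$. For $|\lambda|\le\pi/2$, $\Psi(\lambda)\le\Psi(2\lambda)/2$.*

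*Proof.* 1. For $x\le1/2$, (7) gives $A(x)x+A(1-x)(1-x)\le x+x(1-x)\le3x(1-x)$.

2. The case $x=0$ is trivial. For $0<x\le1/2$, put $y=1-2x$ and $r=A(1-x)/A(x)\le1$. As $1-Tx=y^2$, the claim is
$$\frac{2r}{(1+r)^2}\le\frac67A(y^2).$$
Applying (8) to $-\log A$ gives $r\le A(y)$ and
$$A(y^2)\ge A(y)^y\ge r^y\ge r.\tag{9}$$
If $x\le1/4$, the point $y^2+x=1-x(3-4x)$ lies in $[1/2,1-x]$. Then (F-2) and (8) give
$$A(1-x)\le\frac{A(y^2+x)}{3-4x}\le\frac{A(y^2)A(x)}{3-4x},\qquad\text{that is,}\qquad r\le\frac{A(y^2)}{3-4x}.\tag{10}$$
For $x\le1/6$, (10) yields $2r\le\frac67A(y^2)$. For $x\ge1/6$, (9) yields $A(y^2)\ge r^{2/3}$. The function $2r^{1/3}/(1+r)^2$ is maximal at $r=1/5$, where it is below $0.82<6/7$.

3. With $\ell=-\log A$ and $\pi/2\le\omega\le\pi$,
$$-\log\Psi(2\omega)=\ell(\cos^2(\omega/2))+\sum_{j\ge1}\ell(\sin^2(2^{-j-1}\omega)).$$
Each argument of $\ell$ is convex in $\omega$ on this interval, and $\ell$ is convex and nondecreasing. So $\Psi$ is log-concave on $[\pi,2\pi]$. Its endpoint values are $\Psi(\pi)=A(1/2)\Phi(\pi/2)=\Phi(\pi)=\Psi(2\pi)$.

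4. Let $x=\sin^2(\lambda/4)\le1/2$. Then $\Psi(\lambda)/\Psi(2\lambda)=r/A(y^2)$, and the claims on $\Psi$ follow from (9) and (10). Finally, $S(x)\ge A(1/2)$ and (7) give
$$\tilde\Psi(\lambda)\le\frac{A(1-x)}{S(x)^2\,\Phi(\lambda/2)}\le\frac{2x}{A(1/2)\Phi(\pi/2)}\le\frac{\lambda^2}{8\mu_-}.\qquad∎$$

## Appendix B. Proof of Theorem 4

The transfer operator and the duality argument below are classical (Cohen and Daubechies, 1992; Cohen et al., 1992). The uniform constants come from Lemma 8.

### B.1 Energy in each octave

For $i\in\mathbb Z$, let $O_i=\{2^i\pi\le|\xi|<2^{i+1}\pi\}$ and
$$e_i(\psi)=\operatorname*{ess\,sup}_\omega\sum_{\xi\in O_i\cap(\omega+2\pi\mathbb Z)}|\hat\psi(\xi)|^2.$$
For $i\le0$, the sum has at most one term for almost every $\omega$.

**Lemma 9.** *Let $f$ be a $\theta$-test function for $A$. Suppose that $\Phi(\xi)\le\gamma f(x(\xi))$ on $O_{i_0}$, where $i_0\in\{-1,0\}$. Then, for $i\ge0$,*
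$$e_{i_0+i}(\varphi)\le\gamma\theta^i\sup f,\qquad e_{i_0+i+1}(\psi)\le\gamma\theta^i\sup_x\big[A(1-x)f(x)+A(x)f(1-x)\big].$$
*The same holds for $\tilde A,\tilde\varphi,\tilde\psi$.*

*Proof.* Let $\Sigma_i(\omega)$ be the sum of $\Phi$ over $O_{i_0+i}\cap(\omega+2\pi\mathbb Z)$. With $x=x(\omega)$, (1) gives
$$\Sigma_{i+1}(2\omega)=A(x)\Sigma_i(\omega)+A(1-x)\Sigma_i(\omega+\pi).$$
By induction, $\Sigma_i(\omega)\le\gamma\theta^if(x)$ almost everywhere. The sum of $\Psi$ over $O_{i_0+i+1}\cap(2\omega+2\pi\mathbb Z)$ equals $A(1-x)\Sigma_i(\omega)+A(x)\Sigma_i(\omega+\pi)$, which gives the second bound. ∎

For $\xi\in O_0$, (7) gives
$$\Phi(\xi)=A(\sin^2(\xi/4))\,\Phi(\xi/2)\le2\cos^2(\xi/4)A(1/2)\Phi(\pi/2)\le\mu_-\,x(\xi).$$
For $\xi\in O_{-1}$,
$$\tilde\Phi(\xi)\le\frac1{\Phi(\xi)}=\frac{A(1-x(\xi))}{\Psi(2\xi)}\le\frac{A(1-x(\xi))}{\mu_-}.$$
Apply Lemma 9 with the two test functions of Lemma 8. The bracket is at most 1 in both cases; in the dual case it equals $(A(x)^2+A(1-x)^2)/S(x)^2$. Together with part 4 of Lemma 8, this gives $e_0(\psi)=\mu_+$, $e_0(\tilde\psi)\le1/\mu_-$ and, for $i\ge1$,
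$$\begin{aligned}
e_i(\psi)&\le(3/4)^{i-1}\mu_-,& e_{-i}(\psi)&\le2^{1-i}\mu_+,\\
e_i(\tilde\psi)&\le(6/7)^i/\mu_-,& e_{-i}(\tilde\psi)&\le4^{-i}\pi^2/(2\mu_-).
\end{aligned}\tag{11}$$
Also, $e_i(\varphi)$ and $e_i(\tilde\varphi)$ decay geometrically as $i\to\infty$. In particular, all four functions are in $L^2$.

### B.2 Duality

**Lemma 10.** *Suppose that $s_d=\sum_i2^{-id}e_i(\psi)^{1/2}$ and $\tilde s_d=\sum_i2^{id}e_i(\tilde\psi)^{1/2}$ are finite. Then $\{2^{-jd}\psi_{j,k}\}$ is a Riesz basis of $\mathcal H_d$. For $d=0$, $C_+\le s_0^2$ and $C_-\ge\tilde s_0^{-2}$.*

*Proof. Boundedness.* Restrict $\hat\psi$ to $O_i$. The dilates of the resulting function have disjoint spectra, and its integer translates have upper Riesz bound $e_i(\psi)$. We sum over $i$ by the triangle inequality. It follows that
$$U:(c_{j,k})\mapsto\sum c_{j,k}2^{-jd}\psi_{j,k}$$
maps $\ell^2$ to $\mathcal H_d$ with norm at most $\max(\pi^{-d},(2\pi)^{-d})\,s_d$. The same argument bounds $\tilde U:(c_{j,k})\mapsto\sum c_{j,k}2^{jd}\tilde\psi_{j,k}$, with values in the dual space $\mathcal H_{-d}$. It remains to show that $\tilde U^*=U^{-1}$.

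*Biorthogonality.* Let $P=m\overline{\tilde m}\ge0$, so that $P(\omega)+P(\omega+\pi)=1$. Let $\Pi=\hat\varphi\,\overline{\hat{\tilde\varphi}}=\prod_{j\ge1}P(2^{-j}\cdot)$. By induction on $J$, the values of $\prod_{j=1}^JP(2^{-j}\xi)$ sum to 1 over $\xi\in(\omega+2\pi\mathbb Z)\cap[-2^J\pi,2^J\pi)$. Each value lies between $\Pi(\xi)$ and $\Pi(\xi)/\min_{[-\pi,\pi]}\Pi$, and this minimum is positive. The lower bound shows that $\sum_k\Pi(\omega+2k\pi)\le1$. Dominated convergence then gives equality.

Write $[u,v]=\sum_k(\hat u\overline{\hat v})(\cdot+2k\pi)$. We have shown that $[\varphi,\tilde\varphi]=1$. Splitting the sums by parity and using (1) gives $[\psi,\tilde\psi]=1$ and $[\psi,\tilde\varphi]=[\varphi,\tilde\psi]=0$. For $j>0$, $\hat\psi_{j,k}$ is a bounded $2\pi$-periodic multiple of $\hat\varphi$, and similarly for the duals. The two systems are therefore biorthogonal, so $\tilde U^*U=\mathrm{Id}$.

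*Completeness.* Let $\hat u$ and $\hat v$ be bounded, with compact support in $\mathbb R\setminus\{0\}$. Put
$$Q_j=\sum_k\langle u,\tilde\varphi_{j,k}\rangle\langle\varphi_{j,k},v\rangle
=\frac1{2\pi}\sum_{l\in\mathbb Z}\int\hat u(\lambda+2^{1-j}\pi l)\,\overline{\hat{\tilde\varphi}(2^j\lambda+2\pi l)}\,\hat\varphi(2^j\lambda)\,\overline{\hat v(\lambda)}\,d\lambda.$$
Add the same expression with $\psi,\tilde\psi$ in place of $\varphi,\tilde\varphi$. By (1), the terms with odd $l$ cancel and those with even $l$ give $Q_{j-1}$.

As $j\to-\infty$, only $l=0$ remains, and $Q_j\to\langle u,v\rangle$. As $j\to\infty$, the Cauchy–Schwarz inequality gives
$$\sum_k|\langle v,\varphi_{j,k}\rangle|^2\le\|v\|^2\sum_{i\ge j-O(1)}e_i(\varphi)\to0,$$
and likewise for $\tilde\varphi$, so $Q_j\to0$. Telescoping yields $\sum_{j,k}\langle u,\tilde\psi_{j,k}\rangle\langle\psi_{j,k},v\rangle=\langle u,v\rangle$. By density, $U\tilde U^*=\mathrm{Id}$. ∎

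### B.3 The constants

By (11),
$$\frac{s_0}{\sqrt{\mu_+}}\le1+\frac1{1-\sqrt{3/4}}+\frac1{1-\sqrt{1/2}}<12,\qquad
\tilde s_0\sqrt{\mu_-}\le\frac1{1-\sqrt{6/7}}+\frac\pi{\sqrt2}<16.$$
Lemma 10 gives the basis property, $C_+\le144\mu_+$ and $C_-\ge\mu_-/256$.

Restricting the Riesz inequalities to one scale gives $C_-\le\sum_k\Psi(\omega+2k\pi)\le C_+$ almost everywhere. Hence $C_+\ge\mu_+$. For almost every $\omega\in(0,\pi)$, the sum is at most
$$\Psi(\omega)+\Psi(\omega-2\pi)+\sum_{i\ge1}e_i(\psi).$$
Letting $\omega\to0$ gives $C_-\le0+\mu_-+4\mu_-$. ∎

## Appendix C. Properties of the CFW-C(M,L) wavelets

### C.1 Proof of Proposition 6 and of part 1 of Theorem 5

We have
$$|\hat\psi_h(\lambda)|^2=|\hat\psi_g(\lambda)|^2=\Big(\frac{4\sin^2(\lambda/4)}\lambda\Big)^{2M}E_L(\lambda),\qquad
E_L(\lambda)=|\hat d_L(\lambda/2+\pi)|^2\prod_{j\ge2}|\hat d_L(2^{-j}\lambda)|^2.$$
The first factor is positive on $[\pi,2\pi]$ and is everywhere at most $C\min(|\lambda|,|\lambda|^{-1})^{2M}$.

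For $t=|\lambda|/8\le\pi/2$, the identity $\prod_{j\ge1}\cos(2^{-j}t)=\sin t/t$ gives
$$E_L(\lambda)=F(t)^{4L+2}\big(1+\cot^{4L+2}(t+\pi/4)\big)\prod_{j\ge1}\big(1+\tan^{4L+2}(2^{-j}t)\big).\tag{12}$$
The factor multiplying $F(t)^{4L+2}$ lies in $[1,C]$. It tends to 1 uniformly on $\pi\le|\lambda|\le2\pi$. Thus $\mu_+\asymp F(t_*)^{4L}$ and $\mu_-\asymp(2\sqrt2/\pi)^{4L}$. Part 1 of Theorem 5 now follows from Theorem 4.

If $|\lambda|\ge4\pi$, some $j\ge2$ has $2^{-j}|\lambda|\in[2\pi/3,4\pi/3]$. The corresponding factor of $E_L$ is at most $2(\sqrt3/2)^{4L+2}$, and the others are at most 1. Since $\sqrt3/2<2\sqrt2/\pi$, this and (12) show that
$$E_L(\lambda)\le C(2\sqrt2/\pi)^{4L},\qquad|\lambda|\notin[\pi,2\pi].\tag{13}$$

We always have $|\hat\psi_c|\le2|\hat\psi_h|$. By (3), the ratio $|\hat\psi_c/\hat\psi_h|$ is $2+O(e^{-cL})$ on $[\pi,2\pi]$ and $O(e^{-cL})$ on $[-2\pi,-\pi]$. Taylor's formula gives
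$$\big(F(t_*+\sigma_Lz/8)/F(t_*)\big)^{4L+2}\to e^{-z^2/2},$$
and $(\log F)''\le-1$ bounds this ratio by $e^{-cz^2}$. Dominated convergence and (13) give the order of $K_L$, the limit and the Gaussian bound. Dividing the estimates outside $[\pi,2\pi]$ by $K_L$ gives (4). ∎

### C.2 Proof of parts 2 and 3 of Theorem 5

As $i\to-\infty$, both $e_i(\psi)$ and $e_i(\tilde\psi)$ are $O(4^{Mi})$. Suppose that $A$ has a $\theta$-test function and $\tilde A$ has a $\tilde\theta$-test function, both bounded away from zero on $[1/2,1]$. Lemma 9 with $i_0=-1$ and Lemma 10 then give the basis property whenever
$$|d|<M,\qquad\log_4\theta<d<-\log_4\tilde\theta.\tag{14}$$

The polynomial $B$ in (6) is convex on $[0,1]$, so $B(x)+B(1-x)\le1+4^{-L}$. Hence $x^M$ is a test function for $A$, with $\theta=4^{-M}(1+4^{-L})$.

For the dual, put $S_0(x)=x^M+(1-x)^M$ and $\ell=-\log B$. For $x\le1/2$, we have $x^M/S_0(x)\le x$ and $B(1-x)\le B(x)$. Therefore
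$$S(x)/S_0(x)\ge(1-x)B(x)+xB(1-x)\ge B(x)^{1-x}B(1-x)^x.$$
By symmetry this holds on $[0,1]$, and so
$$\tilde A(x)\le\frac{(1-x)^M}{S_0(x)^2}\exp\big[(1-2x)\ell(x)+2x\,\ell(1-x)\big].\tag{15}$$

We have $\ell''\ge\sum b_k^2\ge(\sum b_k)^2/L\ge L/4$. Thus $\ell_s(x)=\ell(x)-sx^2$ is convex for $0\le s\le L/8$. With $y=|1-2x|$, (8) gives
$$(1-2x)\big(\ell_s(1-x)-\ell_s(x)\big)\ge y\,\ell_s(y)\ge\ell_s(1-Tx).$$
For the quadratic part we use the identity
$$(1-2x)x^2+2x(1-x)^2=\tfrac34(Tx-x)-\tfrac x4.$$
Set $V(x)=\frac34sx-\ell_s(1-x)$. The last two displays show that the exponent in (15) is at most $V(Tx)-V(x)-sx/4$. Consequently $x^Me^{V(x)}$ is a test function for $\tilde A$, with
$$\tilde\theta=4^{-M}\max_{0\le x\le1/2}\frac{e^{-sx/4}+e^{-s(1-x)/4}}{S_0(x)^2}.$$

For $s=0$ we obtain $\tilde\theta=1/2$. Part 2 follows from (14), because $\log_4(1+\varepsilon)<\varepsilon$ for $\varepsilon>0$.

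For $s=L/8$, use $S_0(x)\ge(1-x)^M\ge4^{-Mx}$ on $[0,1/2]$. The function $16^{Mx}(e^{-sx/4}+e^{-s(1-x)/4})$ is convex. Its endpoint values are $1+e^{-L/32}$ and $2^{2M+1}e^{-L/64}$. The second is at most 1 when $L\ge45(2M+1)$. Then $\tilde\theta\le4^{-M}(1+e^{-L/32})$, and part 3 follows from (14). ∎

## Appendix D. Proof of Theorem 7

Put $\varepsilon_N=2^{-j_0\beta}+L4^{-j_0}$. By (5), $n_j\asymp n$, $n/L\to\infty$ and $\varepsilon_N\to0$. Define
$$\mathbf Y_{j,k}=K_L^{-1/2}2^{-j\mathbf d}\mathbf W_{j,k},\qquad
\mathbf S_j=\frac1{n_j}\sum_k\mathbf Y_{j,k}\mathbf Y_{j,k}^*,\qquad
\mathbf G_L=\int_\pi^{2\pi}\lambda^{-\mathbf d}\boldsymbol\Theta\lambda^{-\mathbf d}p_L(\lambda)\,d\lambda.$$
The matrix $\mathbf G_L$ has the same phases as $\boldsymbol\Theta$. It tends to $\mathbf G=\lambda_*^{-\mathbf d}\boldsymbol\Theta\lambda_*^{-\mathbf d}$.

### D.1 Reduction to one octave

We have $\mathbf W_{j,k}=\sum_s\tau_j(s-2^jk)\mathbf X(s)$, where $\tau_j(s)=\int\varphi_c(t-s)(\psi_c)_{j,0}(t)\,dt$. For $|\lambda|\le2^j\pi$, Poisson's formula gives
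$$H_j(\lambda):=\frac{\hat\tau_j(2^{-j}\lambda)}{\sqrt{2^jK_L}}=K_L^{-1/2}\sum_{l\in\mathbb Z}\hat\varphi_c(-2^{-j}\lambda-2\pi l)\,\hat\psi_c(\lambda+2^{j+1}\pi l).$$
Let $H_j^0$ be the term $l=0$ restricted to $[\pi,2\pi]$, and let $H_j^1=H_j-H_j^0$.

For $j\ge2$, use (4) and $|\hat\varphi_c(\xi)|\le\sqrt2\,|\sin(\xi/2)/(\xi/2)|^M$. The terms $l\ne0$ contribute at most $Ce^{-cL}|4^{-j}\lambda|^M\sum_{l\ge1}l^{-M}$. It follows that
$$|H_j^1(\lambda)|\le Ce^{-cL}\min(|\lambda|,|\lambda|^{-1})^M.\tag{16}$$
In particular $\tau_j$ has $M>\max_aD_a$ vanishing moments, so the coefficients are centered.

In the spectral representation, split $\mathbf Y=\mathbf Y^0+\mathbf Y^1$ according to $H_j=H_j^0+H_j^1$. By (M-1), (M-2) and (16), $\mathbb E|\mathbf Y^1_{j,k}|^2\le Ce^{-cL}$, while $\mathbb E|\mathbf Y^0_{j,k}|^2\le C$. If $\mathbf S_j^0$ is built from $\mathbf Y^0$, then
$$\mathbf S_j-\mathbf S_j^0=O_{\mathbb P}(e^{-cL})=o_{\mathbb P}(n^{-1/2}).$$

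The sequences $(\mathbf Y^0_{j,k})_k$ involve only positive frequencies, so they are circular complex Gaussian. Different scales involve disjoint bands, so they are independent. The autocovariances are
$$\mathbf C_k=\int_\pi^{2\pi}e^{-ik\lambda}\mathbf g_j(\lambda)\,d\lambda,\qquad
\mathbf g_j(\lambda)=2^{-j\mathbf d}\mathbf f(2^{-j}\lambda)2^{-j\mathbf d}\,|\hat\varphi_c(-2^{-j}\lambda)|^2p_L(\lambda).$$

By (6), $|\hat\varphi_h(\xi)|^2=1+O(L\xi^2)$. Since $|a_L(\omega)|\le|\omega|/2$ on $[-\pi,\pi]$, (2) gives $|\hat\varphi_c(\xi)|^2=1+O(|\xi|+L\xi^2)$ there. Hence, uniformly on $[\pi,2\pi]$,
$$\mathbf g_j(\lambda)=p_L(\lambda)\big(\lambda^{-\mathbf d}\boldsymbol\Theta\lambda^{-\mathbf d}+O(\varepsilon_N)\big).\tag{17}$$
By (5), $\mathbb E\,\mathbf S_j^0=\mathbf G_L+o(\sqrt{\nu_L/n})$.

### D.2 Limit law of the scalogram

Compare $\mathbf g_j\mathbf 1_{[\pi,2\pi]}$ with $\mathbf G$ times the $2\pi$-periodization of the $\mathcal N(\lambda_*,\sigma_L^2)$ density. By (17), Proposition 6 and dominated convergence, their squared distance in $L^2(0,2\pi)$ is $o(1/\sigma_L)$. Parseval's identity gives
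$$\sum_{k\in\mathbb Z}\big\|\mathbf C_k-e^{-ik\lambda_*-\sigma_L^2k^2/2}\,\mathbf G\big\|^2=o(1/\sigma_L).\tag{18}$$

Let $\mathbf H\ne0$ be Hermitian. Diagonalizing the quadratic form shows that $n_j\operatorname{tr}(\mathbf H\mathbf S_j^0)$ is distributed as $\sum_i\gamma_i\zeta_i$, with $\zeta_i$ independent standard exponential variables. The coefficients satisfy
$$\max_i|\gamma_i|\le2\pi\|\mathbf H\|\sup\|\mathbf g_j\|=O(\sqrt L),\qquad
\sum_i\gamma_i^2=\sum_{|k|<n_j}(n_j-|k|)\operatorname{tr}(\mathbf H\mathbf C_k\mathbf H\mathbf C_k^*).$$
Now $n_j\sigma_L\to\infty$ and $\sum_ke^{-\sigma_L^2k^2}\sim\sqrt\pi/\sigma_L=\nu_L$. With (18), this gives
$$\sum_i\gamma_i^2\sim n_j\nu_L\operatorname{tr}(\mathbf H\mathbf G\mathbf H\mathbf G).$$
Thus $\max\gamma_i^2/\sum\gamma_i^2=O(\sqrt L/n)\to0$, and Lyapunov's theorem applies. By the Cramér–Wold device and Section D.1, jointly for $0\le u\le\Delta$,
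$$\sqrt{n_{j_0+u}/\nu_L}\,(\mathbf S_{j_0+u}-\mathbf G_L)\Rightarrow\mathbf Z_u.\tag{19}$$
Here the $\mathbf Z_u$ are independent copies of a centered Hermitian Gaussian matrix $\mathbf Z$ with $\mathbb E\,Z_{a,b}Z_{a',b'}=G_{a,b'}G_{a',b}$.

### D.3 Consistency

Let $w_u=n_{j_0+u}/n$ and $\bar u=\sum_uuw_u$. Up to a term free of $\mathbf h$,
$$R(\mathbf d+\mathbf h)=\log\det\boldsymbol\Sigma(\mathbf h),\qquad
\boldsymbol\Sigma(\mathbf h)=\sum_uw_u\,2^{-(u-\bar u)\mathbf h}\,\mathbf S_{j_0+u}\,2^{-(u-\bar u)\mathbf h}.$$
Fix $0<\epsilon<1$. By (19), with probability tending to one, $(1-\epsilon)\mathbf G\preceq\mathbf S_{j_0+u}\preceq(1+\epsilon)\mathbf G$ for all $u$.

As in Achard and Gannaz (2016), we use Oppenheim's inequality $\det(\mathbf G\circ\mathbf Q)\ge\det\mathbf G\prod_aQ_{a,a}$ for positive semidefinite matrices. With $Q_{a,b}=\sum_uw_u2^{-(u-\bar u)(h_a+h_b)}$, it gives, for all $\mathbf h$,
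$$R(\mathbf d+\mathbf h)-R(\mathbf d)\ge\sum_a\log\sum_uw_u4^{-(u-\bar u)h_a}-p\log\frac{1+\epsilon}{1-\epsilon}.$$
Each term of the sum over $a$ is strictly convex in $h_a$, with minimum 0 at $h_a=0$. The weights have positive limits. Hence a minimizer exists with probability tending to one, and $\hat{\mathbf h}=\hat{\mathbf d}-\mathbf d\to0$ in probability.

### D.4 Limit law of the estimators

Put $\boldsymbol\Xi=\sum_uw_u(u-\bar u)\mathbf S_{j_0+u}$. Since $\sum_uw_u(u-\bar u)=0$, (19) gives $\sqrt{n/\nu_L}\,\boldsymbol\Xi\Rightarrow\sqrt{v_\Delta}\,\mathbf Z$. Differentiation gives
$$\partial_aR(\mathbf d)=-2\log2\;\mathrm{Re}\big(\boldsymbol\Sigma(0)^{-1}\boldsymbol\Xi\big)_{a,a}.$$
The vector $\big(2\,\mathrm{Re}(\mathbf G^{-1}\mathbf Z)_{a,a}\big)_a$ has covariance $2\mathbf J$, because $G_{a,b}(\mathbf G^{-1})_{b,a}=\Theta_{a,b}(\boldsymbol\Theta^{-1})_{b,a}$. So
$$\sqrt{n/\nu_L}\,\nabla R(\mathbf d)\Rightarrow\mathcal N\big(0,\,2v_\Delta\log^2(2)\,\mathbf J\big).$$

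When all the $\mathbf S_j$ equal $\mathbf G$ and the weights take their limiting values,
$$\Sigma_{a,b}(\mathbf h)=G_{a,b}\big(1+\tfrac12v_\Delta\log^2(2)(h_a+h_b)^2\big)+O(|\mathbf h|^3).$$
The Hessian of $\log\det\boldsymbol\Sigma$ at 0 is then $2v_\Delta\log^2(2)\,\mathbf J$. The Hessian is continuous in $\mathbf h$, the weights and the $\mathbf S_j$. A Taylor expansion of $\nabla R(\hat{\mathbf d})=0$ therefore gives the first assertion.

Finally, $\hat\phi_{a,b}=\arg\Sigma_{a,b}(\hat{\mathbf h})$ and
$$\boldsymbol\Sigma(\hat{\mathbf h})=\boldsymbol\Sigma(0)+O_{\mathbb P}\big(|\hat{\mathbf h}|\,\|\boldsymbol\Xi\|+|\hat{\mathbf h}|^2\big)=\boldsymbol\Sigma(0)+O_{\mathbb P}(\nu_L/n).$$
By (19), $\sqrt{n/\nu_L}\,(\boldsymbol\Sigma(0)-\mathbf G_L)\Rightarrow\mathbf Z$. The normalized phase error thus converges to $\mathrm{Im}(Z_{a,b}/G_{a,b})$. Since $\mathbb E|Z_{a,b}|^2=G_{a,a}G_{b,b}$ and $\mathbb E\,Z_{a,b}^2=G_{a,b}^2$, its variance is $(\rho_{a,b}^{-2}-1)/2$. ∎
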